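# Convex quartically-regularised cubic polynomials: sharp second-order lower bounds, and an exponential gap between deterministic and randomized methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Third-order tensor methods compute each step by minimizing a cubic polynomial plus a multiple of $\|s\|^4$. When this polynomial is convex, Nesterov's method and the QQR method of Cartis and Zhu reduce the optimality gap by a factor $\epsilon$ using $\mathcal O(\log(1/\epsilon))$ evaluations of the value, gradient and Hessian. We show how far this can be improved, counting evaluations in exact arithmetic. In dimension $n$, the worst-case complexity of deterministic methods is $\Theta(\min\{n,\log(1/\epsilon)\})$. Randomized methods also need $\Omega(\log(1/\epsilon))$ evaluations once $n$ is large enough in terms of $\epsilon$, so the linear rate is the best dimension-free rate. In moderate dimension, however, randomization helps. A randomized variant of QQR succeeds with probability $1-\delta$ after $\mathcal O\big(\log n\cdot\log(n\log(1/\epsilon)/\delta)\big)$ evaluations. For $\epsilon=2^{-n}$ and $\delta=1/n$ this is $\mathcal O(\log^2 n)$, whereas every deterministic method needs $\Omega(n)$.

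## 1 Introduction and Problem Set-up

Adaptive regularization methods of order $p$ (AR$p$) minimize a smooth objective through a sequence of regularized Taylor models [2, 4]. Their evaluation complexity improves with $p$, but it does not include the cost of minimizing the models. For $p=3$ the model is

$$m_3(s)=f_0+g^Ts+\tfrac12 s^THs+\tfrac16T[s]^3+\tfrac{\sigma}{4}\|s\|^4,\qquad s\in\mathbb R^n, \tag{1}$$

where $H$ and $T$ are symmetric, $\sigma>0$ and the norm is Euclidean.

Cartis and Zhu [5] minimize (1) by the Quadratic Quartic Regularisation (QQR) method, whose steps use only gradients and Hessians of $m_3$. For strictly convex $m_3$ they prove a linear rate that is independent of the data and of $n$ [5, Corollary 2.1], recovering a result of Nesterov [13]. They also tune the parameters to improve the local contraction factor. We ask whether any second-order method can improve more than the constant in this rate.

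### 1.1 Minimizing a Convex $m_3$ with Second-order Information

The weight $\sigma$ is known to the solver, so we divide by it and assume $\sigma=1$. Let $\mathcal Q_n$ be the set of **convex** polynomials (1) with $\sigma=1$. Write $g_s,H_s,T_s$ for the first three derivatives at $s$, and $s^*$ for the minimizer, which is unique by Lemma 1.1 below. Put $\Delta(s)=m_3(s)-m_3(s^*)$. The aim is to output a point with

$$\Delta(s)\le\epsilon\,\Delta(0). \tag{2}$$

An *evaluation* at $s$ returns $m_3(s)$, $g_s$ and $H_s$ exactly. A *second-order method* chooses its evaluation points and its output as arbitrary functions of the earlier answers. A randomized method may also use a random seed, and its rules are assumed measurable. Only evaluations are counted.

We call the matrix $T_s[d]$ a *slice* of the tensor. Since

$$H_{s+d}=H_s+T_s[d]+\|d\|^2I+2dd^T, \tag{3}$$

once $f_0,g,H$ are known, one evaluation is equivalent to one slice. Our bounds therefore also apply to solvers that access $T$ through tensor–vector products.

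**The paper makes three contributions.**

- **Deterministic methods (Theorem 2.2).** The number of evaluations needed for (2) on $\mathcal Q_n$ lies between $\min\{\lfloor n/2\rfloor,\lfloor\frac1{40}\log_2\frac1\epsilon\rfloor\}$ and $\min\{n+1,\lceil12\log\frac1\epsilon\rceil\}$. Up to a constant, it is optimal either to run QQR or to read the whole tensor.
- **Randomized methods in high dimension (Theorem 2.4).** For each $K$ there is a dimension in which no randomized method with $K$ evaluations achieves $\epsilon=2^{-40(K+2)}$ with probability above $0.01$ on every instance.
- **Randomized methods in a given dimension (Theorem 3.5).** For $n\ge2$ and $\epsilon,\delta\le\frac12$, a randomized variant of QQR achieves (2) with probability $1-\delta$ in $\mathcal O\big(\log n\cdot\log(n\log(1/\epsilon)/\delta)\big)$ evaluations. The bound does not depend on $g$, $H$ or $T$.

### 1.2 Related Work Regarding Second-order Complexity

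Nesterov [11] solved the convex AR3 sub-problem at a linear rate when the regularization exceeds a convexity threshold by a constant factor. His later method [13] has contraction factor $0.807$ for convex $m_3$. We know of no earlier matching lower bound for this class, and of no earlier second-order method that improves on the order $\min\{n,\log(1/\epsilon)\}$ uniformly over it.

Lower bounds are known for larger classes. Arjevani, Shamir and Shiff [1] treat deterministic methods for convex functions with Lipschitz high-order derivatives. Garg et al. [8] show that randomization gains at most logarithmic factors there. Dorn [6] determines the deterministic and randomized second-order complexity for convex functions with a Lipschitz third derivative, and the two have the same order. These bounds grow polynomially in $1/\epsilon$, so they do not restrict to $\mathcal Q_n$.

We use several established ideas. Resisting oracles go back to Nemirovski and Yudin [10], and functions that reveal one direction per evaluation are used in [1, 3]. Gaussian perturbations, including a cubic one, appear in the lower bounds of [6]. Our Lemma 3.1 counts eigenvalue crossings, as in Wegner's estimate [15]. It can be read as a quantitative form of an observation of Flanders [7] on spaces of low-rank matrices.

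### 1.3 Motivation for Our Work

**The linear rate.** Let $\|v\|_s=(v^TH_sv)^{1/2}$, and use the subscript $*$ for quantities at $s^*$. We need the QQR model of [5] with equal weights,

$$M_\alpha(s,d)=g_s^Td+\tfrac\alpha2\|d\|_s^2+\tfrac\alpha4\|d\|^4 .$$

Apart from their constants, the following estimates are due to Nesterov [12, 13]. A proof is included in Section 4.1.

**Lemma 1.1.** *Let $m_3\in\mathcal Q_n$ and $s,d,v\in\mathbb R^n$.*

*(a) $|T_s[d,v,v]|\le2\sqrt3\,\|d\|\,\|v\|\,\|v\|_s$ and $\|v\|_{s+d}\le\|v\|_s+\sqrt3\,\|d\|\,\|v\|$.*

*(b) $\max\{\frac16\|d\|_s^2,\frac1{12}\|d\|^4\}\le m_3(s+d)-m_3(s)-g_s^Td\le\|d\|_s^2+\frac12\|d\|^4$.*

*(c) If $d$ minimizes $M_2(s,\cdot)$ and $D=-M_2(s,d)$, then $\frac1{12}\Delta(s)\le D\le\Delta(s)$ and $\Delta(s+d)\le\frac{11}{12}\Delta(s)$.*

**Why a faster rate is conceivable.** Let $h=s-s^*$. Differentiating (3) gives

$$T_s[\xi]=T_*[\xi]+2(h^T\xi)I+2(h\xi^T+\xi h^T). \tag{4}$$

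Newton-type steps are slowed by directions in which $H_*$ is small. By Lemma 1.1(a), $T_*$ is also small in those directions, and (4) then exposes $h$.

**Example 1.2.** Let $m_3(s)=\frac14\|s-s^*\|^4$ with $n\ge3$. For fixed $\alpha\ge1$, QQR shrinks $h$ by a constant factor per step. For generic $\xi$, however, a unit eigenvector $u$ for a median eigenvalue of $T_s[\xi]$ is orthogonal to $h$ and $\xi$. Hence $s^*=s-\frac12T_s[u]^2$ exactly.

A hard instance must therefore conceal its directions of small curvature. Section 2 constructs such instances. Section 3 shows that a random slice defeats the concealment whenever these directions fill more than half of the relevant subspace. Section 4 proves the technical lemmas, and Section 5 concludes.

## 2 Lower Bounds for Second-order Methods

In this section the variable is called $x$. We identify a cubic form $C$ with the symmetric tensor satisfying $C(x)=C[x]^3$. Its norm $\|C\|$ is the maximum of $|C[a,b,c]|$ over unit vectors.

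### 2.1 A Family of Convex Models

A *flag of depth $N$* consists of subspaces $\mathbb R^n=W_1\supset\dots\supset W_N\supset W_{N+1}=\{0\}$ and unit vectors $q_k$ in the *blocks* $W_k\cap W_{k+1}^\perp$. Let $P_k$ be the orthogonal projector onto $W_k$. Set

$$X_k=(P_k-P_{k+1})x,\qquad x_k=q_k^Tx,\qquad x_0=1,\qquad \beta_k=32^{-k},\qquad B_k=\sum_{i=k}^N\beta_i^2 .$$

Define $\gamma_N,\dots,\gamma_1$ by

$$\gamma_k\beta_{k-1}^2=\beta_k(65\beta_k^2+B_k)+\beta_{k+1}^3-2\gamma_{k+1}\beta_k\beta_{k+1}, \tag{5}$$

where the last two terms are omitted for $k=N$. By backward induction, the right-hand side lies in $[65\beta_k^3,67\beta_k^3]$ and $0<\gamma_k\le\beta_k/8$. Our model is

$$f(x)=\frac14\sum_k\|X_k\|^4+\frac12\sum_{i<k}\|X_i-\beta_iq_i\|^2\|X_k\|^2+\frac12\sum_kB_k\|X_k\|^2+\sum_k\big(\beta_kx_{k-1}\|X_k\|^2-\gamma_kx_{k-1}^2x_k\big), \tag{6}$$

with indices in $\{1,\dots,N\}$. The second sum keeps the curvature of block $k$ large until all earlier blocks are nearly optimal. Expanding (6) shows that $f$ has the form (1):

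$$f(x)=-\gamma_1x_1+\beta_1\|X_1\|^2+\tfrac12B_1\|x\|^2+\sum_{k=1}^{N-1}c_k(x)+\tfrac14\|x\|^4, \tag{7}$$

$$c_k(x)=x_k\big(-\beta_k\|P_{k+1}x\|^2+\beta_{k+1}\|X_{k+1}\|^2-\gamma_{k+1}x_kx_{k+1}\big).$$

**Lemma 2.1.** *For every flag, $f\in\mathcal Q_n$, its minimizer is $x^*=\sum_k\beta_kq_k$, and $f(0)-f(x^*)<10^{-4}$. Moreover, for all $x$,*

$$f(x)-f(x^*)\ge7\sum_k\beta_k^2\|X_k-\beta_kq_k\|^2,\qquad \nabla^2f(x)\succeq\beta_N^2(12+\|x\|^2)I .$$

*Proof.* See Section 4.2. ∎

### 2.2 Complexity Bound for Deterministic Methods

**Theorem 2.2.** *Let $n\ge2K+2$. For every deterministic second-order method with $K$ evaluations there is a strongly convex $m_3\in\mathcal Q_n$ on which its output satisfies $\Delta(s)>2^{-40(K+1)}\Delta(0)$. For $\epsilon\in(0,1)$, the least number $K_{\rm det}$ of evaluations that guarantees (2) on $\mathcal Q_n$ satisfies*

$$\min\Big\{\Big\lfloor\frac n2\Big\rfloor,\Big\lfloor\frac{\log_2(1/\epsilon)}{40}\Big\rfloor\Big\}\le K_{\rm det}\le\min\{n+1,\lceil12\log(1/\epsilon)\rceil\}.$$

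*Proof.* Take $N=n$, so that a flag is an orthonormal basis $q_1,\dots,q_n$.

We first show that the evaluation at a point $x\in\operatorname{span}\{q_1,\dots,q_j\}$ depends only on $q_1,\dots,q_{j+1}$. The linear and quadratic terms of (7) depend only on $q_1$. For $k\le j$, the polynomial $c_k$ is determined by $q_1,\dots,q_{j+1}$, because $\|P_{k+1}y\|^2=\|y\|^2-\sum_{i\le k}(q_i^Ty)^2$. For $k>j$, $c_k(y)$ is a cubic form in $P_{j+1}y$, so it vanishes at $x$ together with its gradient and Hessian.

Now run the method, and regard its output as a $(K+1)$st point. When the $i$th point is announced, choose the next orthonormal vectors $q_{2i-1},q_{2i}$ so that the point lies in $\operatorname{span}\{q_1,\dots,q_{2i-1}\}$. The answer is then determined, and is consistent with all later choices. Finally, complete the basis arbitrarily.

The output is orthogonal to $q_{2K+2}$. By Lemma 2.1 its gap is at least $7\beta_{2K+2}^4=7\cdot2^{-40(K+1)}$, while $\Delta(0)<1$. This proves the first claim and the lower bound on $K_{\rm det}$.

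For the upper bound, evaluations at $0$ and at the $n$ coordinate vectors determine $m_3$, by (3). Alternatively, repeat the step in Lemma 1.1(c). ∎

### 2.3 Complexity Bound for Randomized Methods

A random evaluation point has a nonzero component along every $q_k$, and a polynomial has no flat region in which small components go unnoticed. We mask these components with Gaussian cubic terms, and let the dimensions of the $W_k$ decrease very rapidly.

Fix an odd $N$. For odd $k\le N$, a *$k$-tail* is a flag indexed from $k$ to $N$ in which $W_k$ is the whole space, $q_k$ is the first coordinate vector, and the odd-numbered blocks are one-dimensional. Its *cubic* is $\sum_{l=k}^{N-1}c_l$.

A *$(J,K)$-procedure* accesses a cubic form $C$ on $\mathbb R^n$ as follows. It is given an independent, uniformly random subspace $V$ of dimension $\min\{J,n\}$, with all slices $C[v]$ for $v\in V$. It then requests $K$ further slices adaptively and outputs a vector. It may be randomized.

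**Lemma 2.3.** *Let $K\ge0$ and $k=N-2K-2\ge1$. For every $J\ge0$ and $\delta\in(0,1)$ there are, in some dimension, a random cubic form $C$ and a random vector $\tau$ with the following properties.*

*(a) With probability at least $1-\delta$, there is a $k$-tail whose cubic is within $\delta$ of $C$ and whose vector $q_N$ is within $\delta$ of $\tau$.*

*(b) The output $x$ of any $(J,K)$-procedure satisfies $|\tau^Tx|>\delta\|x\|$ with probability at most $\delta$.*

*Proof.* See Section 4.3. ∎

**Theorem 2.4.** *For every $K\ge0$ there are a dimension $n$ and a distribution on strongly convex members of $\mathcal Q_n$ such that, for every randomized second-order method with $K$ evaluations, the output satisfies $\Delta(s)>2^{-40(K+2)}\Delta(0)$ with probability at least $0.99$.*

*Proof.* Apply Lemma 2.3 with $N=2K+3$, $J=0$ and $\delta=\beta_N^3/6$. Let $x_1$ be the first coordinate, and put

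$$m_3(x)=-\gamma_1x_1+\beta_1x_1^2+\tfrac12B_1\|x\|^2+C(x)+\tfrac14\|x\|^4 .$$

Our distribution is the law of $m_3$ conditioned on the event in (a). On that event, $m_3$ differs from a model (7) by a cubic form of norm at most $\delta$. With $x^*$ the minimizer of that model, Lemma 2.1 gives

$$\nabla^2m_3(x)\succeq\big(\beta_N^2(12+\|x\|^2)-6\delta\|x\|\big)I\succeq10\beta_N^2I,\qquad\|\nabla m_3(x^*)\|\le3\delta=\tfrac12\beta_N^3 .$$

Thus $m_3\in\mathcal Q_n$, and $\Delta(0)\le10^{-4}+\delta+(3\delta)^2/(20\beta_N^2)<1$.

Let $x$ be the output and $t=\|x-x^*\|$. If $t\ge\beta_N/2$, then

$$\Delta(x)\ge m_3(x)-m_3(x^*)\ge5\beta_N^2t^2-\tfrac12\beta_N^3t\ge\beta_N^4>2^{-40(K+2)} .$$

If $t<\beta_N/2$, then $\|x\|\le1$ and $\tau^Tx>\beta_N/2-\delta>\delta\|x\|$. Each evaluation is determined by one slice of $C$, so the method, extended arbitrarily to nonconvex inputs, is a $(0,K)$-procedure. By (b), the second case has conditional probability at most $\delta/(1-\delta)<0.01$. ∎

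**Remark 2.1** (Gradient accuracy). The instances in both theorems have $\|g\|,\|H\|,\|T\|\le1$, since $\|c_k\|\le2\beta_k$. Convexity and Lemma 1.1(b) give $\Delta(s)\le\|g_s\|(12\Delta(s))^{1/4}$, and both proofs bound $\Delta(s)$ itself from below. Lower bounds of the same order therefore hold for the stopping rule $\|g_s\|\le\epsilon$ used in [5], with all data bounded by one.

## 3 A Randomized QQR Method

The method runs in phases. Each phase has a dimension $\ell$, and we write

$$\ell'=\min\{\ell,\lfloor\ell/2\rfloor+2\}.$$

> **Algorithm 1: Randomized QQR**
>
> **Initialization.** Set $s=0$ and $\ell=n$, and choose a phase length $L$.
>
> **While** $\ell\ge0$, perform Steps 1–4 $L$ times, and then replace $\ell$ by $\ell'-1$.
>
> **Step 1: QQR step.** Let $d_1$ minimize $M_2(s,\cdot)$, and set $D=-M_2(s,d_1)$.
>
> **Step 2: Estimate of $s-s^*$.** Let $V$ be spanned by orthonormal eigenvectors for the $\ell$ smallest eigenvalues of $H_s$.
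> - If $\ell\ge3$, draw $\xi\sim\mathcal N(0,I_n)$. Restrict the quadratic form $T_s[\xi]$ to $V$, and let $u\in V$ be a unit eigenvector for its $(\lfloor\ell/2\rfloor+1)$st smallest eigenvalue. Set $p=\frac12T_s[u]^2$.
> - If $\ell\in\{1,2\}$, take any unit $u\in V$ and set $p=\frac12(I-\frac23uu^T)T_s[u]^2$.
> - If $\ell=0$, set $p=H_s^\dagger g_s$.
>
> **Step 3: Correction.** Let $z$ be the Euclidean projection of $s-p$ onto $\{y:\|y-s\|_s\le30\sqrt D\}$. Let $d_2$ minimize $M_1(z,\cdot)$.
>
> **Step 4: Acceptance.** Replace $s$ by whichever of $s+d_1$ and $z+d_2$ has the smaller value of $m_3$.

By (3), an iteration needs at most five new evaluations, at $s+\xi$, $s+u$, $z$, $s+d_1$ and $z+d_2$. The remaining work consists of two eigendecompositions, two QQR sub-problems and one projection onto a possibly degenerate ellipsoid.

For the analysis, put $h=s-s^*$ and $r=r(s)=(12\Delta(s))^{1/4}$. Lemma 1.1(b) at $s^*$ gives

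$$\|h\|\le r,\qquad\|h\|_*\le\sqrt{6\Delta(s)}\le r^2. \tag{8}$$

Let $\rho_1\le\dots\le\rho_n$ be the square roots of the eigenvalues of $H_*$, and set $\rho_0=0$ and $\rho_{n+1}=\infty$. In the phase of dimension $\ell$ we write

$$R=\rho_{\ell+1},\qquad\rho=\rho_{\ell'} .$$

The task of this phase is to reduce $r$ from $R$ to $\rho$. The algorithm does not need to know these numbers.

### 3.1 Accuracy of the Estimate

The first lemma says that an eigenvalue which is small everywhere has a small gradient at most points. No bound on the other eigenvalues is needed.

**Lemma 3.1.** *Let $G(\xi)$ be a symmetric $\ell\times\ell$ matrix depending linearly on $\xi\in\mathbb R^n$. Suppose that its $j$th smallest eigenvalue satisfies $|\varphi(\xi)|\le\kappa\|\xi\|$ for all $\xi$. Let $\xi\sim\mathcal N(0,I_n)$, let $u$ be a unit eigenvector for $\varphi(\xi)$, and put $b_i=u^TG(e_i)u$ for $i=1,\dots,n$. For $\theta\in(0,1)$, with probability at least $1-\theta$,*

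$$\|b\|\le4\kappa\ell n^{3/2}\theta^{-2}.$$

*Proof.* Fix $i$ and all coordinates of $\xi$ other than $t=\xi_i$. By Rellich's theorem [9, Chapter II, §6], a symmetric matrix that is affine in $t\in\mathbb R$ has analytic eigenvalue branches and an analytic orthonormal eigenbasis $u_a(t)$. Outside a discrete set of $t$, any two branches that meet coincide identically. If $u_a$ and $u_c$ belong to the same branch $\lambda$, differentiating $u_a^TGu_c=\lambda\delta_{ac}$ gives $u_a^TG(e_i)u_c=\lambda'\delta_{ac}$. Hence $b_i=d\varphi/dt$ outside that set, whichever eigenvector is chosen.

The polynomial $t\mapsto\det(G-yI)$ has degree at most $\ell$, and vanishes identically for at most $\ell$ values of $y$. Therefore, for $\eta\ge0$,

$$\int_{\{|\varphi|\le\eta\}}\Big|\frac{d\varphi}{dt}\Big|\,dt=\int_{-\eta}^{\eta}\#\{t:\varphi=y\}\,dy\le2\eta\ell .$$

The Gaussian density is below $\frac12$. Integrating over the other coordinates and summing over $i$ gives $\mathbb E\big[\|b\|\,\mathbf 1_{\{|\varphi|\le\eta\}}\big]\le\eta\ell n$.

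Take $\eta=2\kappa\sqrt n/\theta$. By Markov's inequality, each of the events $\{|\varphi|>\eta\}$ and $\{|\varphi|\le\eta,\ \|b\|>2\eta\ell n/\theta\}$ has probability at most $\theta/2$. ∎

Next we show that $V$ contains a large subspace on which $H_*$ is small.

**Lemma 3.2.** *Suppose that $r>0$ and $\rho\le r\le R/10$, and put $\omega=32(\rho+r^2/R)$. The eigenvalues of $H_s$ on $V^\perp$ are at least $(0.8R)^2$. Moreover, $V$ contains a subspace of dimension $\ell'$ on which $\|v\|_*\le\omega\|v\|$.*

*Proof.* Lemma 1.1(a) gives $\|v\|_s\ge\|v\|_*-\sqrt3r\|v\|$. The first claim follows from the min–max principle.

For unit vectors $a,b$, apply Lemma 1.1(a) to $a+b$ and $a-b$. Polarization then gives $\|T_*[a]b\|\le\sqrt6(\|a\|_*+\|b\|_*)$.

Let $w$ be a unit vector in the span of the $\ell'$ lowest eigenvectors of $H_*$. By (3) and (8),

$$\|H_sw\|\le\|H_*w\|+\|T_*[h]w\|+3\|h\|^2\le\rho^2+3(r^2+r\rho)+3r^2\le10r^2 .$$

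Write $w=v+v'$ with $v\in V$ and $v'\perp V$. Since $V$ is invariant under $H_s$, we have $\|H_sv'\|\le10r^2$. The first claim now yields

$$\|v'\|\le16r^2/R^2<\tfrac12,\qquad\|v'\|_s\le12.5\,r^2/R,\qquad\|v'\|_*\le\|v'\|_s+\sqrt3r\|v'\|\le16r^2/R .$$

Thus $\|v\|\ge\frac12$ and $\|v\|_*\le\rho+16r^2/R$. The projection onto $V$ of that span is the required subspace. ∎

**Lemma 3.3.** *Under the assumptions of Lemma 3.2, Step 2 gives $\|p-h\|\le7n^3\theta^{-2}\omega$ with probability at least $1-\theta$, for every $\theta\in(0,1)$.*

*Proof.* **Case 1: $\ell\ge3$.** Let $G(\xi)$ be the restriction to $V$ of the quadratic form $T_s[\xi]-2(h^T\xi)I$, and let $j=\lfloor\ell/2\rfloor+1$. The vectors orthogonal to $h$ in the subspace of Lemma 3.2 form a space of dimension at least $\ell'-1=j$. For a unit vector $v$ in this space, (4) and Lemma 1.1(a) give

$$|v^TG(\xi)v|=|T_*[\xi,v,v]|\le2\sqrt3\,\omega\|\xi\| .$$

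Since $j\ge\ell+1-j$, the min–max principle gives the same bound for the absolute value of the $j$th eigenvalue of $G(\xi)$. Subtracting a multiple of $I$ changes neither eigenvectors nor their order, so $u$ is an eigenvector for this eigenvalue. Lemma 3.1 applies with $\kappa=2\sqrt3\,\omega$ and $b=T_s[u]^2-2h=2(p-h)$.

**Case 2: $\ell\in\{1,2\}$.** Here $\ell'=\ell$, so $\|u\|_*\le\omega$. By (4), $T_s[u]^2=T_*[u]^2+2(I+2uu^T)h$. The inverse of $I+2uu^T$ is $I-\frac23uu^T$. Hence $\|p-h\|\le\frac12\|T_*[u]^2\|\le\sqrt3\,\omega$.

**Case 3: $\ell=0$.** Stationarity of $s^*$ gives $g_s-H_sh=\|h\|^2h-\frac12T_s[h]^2$. By Lemma 1.1(a) and (8), $\|h\|_s\le3r^2$, so this vector has norm at most $7r^3$. Hence $\|p-h\|\le7r^3/(0.8R)^2\le\omega$. ∎

### 3.2 The Correction Step

A small Euclidean error does not by itself give a small gap, because $H_*$ may have large eigenvalues. Step 3 deals with this.

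**Lemma 3.4.** *Let $e=\|p-h\|$. The next iterate $s^+$ satisfies $r(s^+)\le14(er^2)^{1/3}$.*

*Proof.* Step 1 ensures $r(s^+)\le r$, so we may assume $e\le r$. Put $t=(er^2)^{1/3}\ge e$. By Lemma 1.1 and (8),

$$\|h\|_s\le\|h\|_*+\sqrt3\|h\|^2\le(\sqrt6+6)\sqrt{\Delta(s)}\le30\sqrt D .$$

Thus $s^*$ lies in the convex set onto which we project. For $w=s^*-z$ it follows that $\|w\|\le e$ and $\|w\|_s\le60\sqrt D\le18r^2$. Since $\|z-s\|\le2r$, we also have $\|w\|_z\le22r^2$.

Put $y=g_z+H_zw$. Stationarity of $s^*$ gives $y=-\frac12T_z[w]^2-\|w\|^2w$, so $\|y\|\le40er^2=40t^3$. Up to a constant,

$$M_1(z,d)=y^Td+\tfrac12\|d-w\|_z^2+\tfrac14\|d\|^4 .$$

Comparing the minimizer $d_2$ with $w$ gives

$$\tfrac12\|d_2-w\|_z^2+\tfrac14\|d_2\|^4\le40t^3(\|d_2\|+t)+\tfrac14t^4 .$$

Hence $\|d_2\|\le6t$ and $\|d_2-w\|_z\le24t^2$. The error $h^+=z+d_2-s^*=d_2-w$ therefore satisfies $\|h^+\|\le7t$ and $\|h^+\|_*\le24t^2+7\sqrt3\,et\le37t^2$. By Lemma 1.1(b),

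$$12\Delta(z+d_2)\le12\big(37^2+\tfrac12 7^4\big)t^4\le(14t)^4 .\qquad∎$$

### 3.3 Overall Complexity Bound

**Theorem 3.5.** *There is an absolute constant $c$ with the following property. Let $n\ge2$, $\epsilon,\delta\in(0,\frac12]$ and $L=\lceil c\log(n\log(1/\epsilon)/\delta)\rceil$. For every $m_3\in\mathcal Q_n$, Algorithm 1 uses at most $1+5L(\log_2n+4)$ evaluations, and its output satisfies (2) with probability at least $1-\delta$.*

*Proof.* While $\ell\ge3$, each phase replaces $\ell-2$ by $\lfloor(\ell-2)/2\rfloor$. The last phases have $\ell=2,1,0$. The number of phases is therefore at most $\min\{\log_2n+4,\,n+1\}$, which gives the evaluation count.

Set $\theta=\delta/((n+1)L)$ and $\Lambda=448\cdot14^3n^3\theta^{-2}$. Apply Lemma 3.3 conditionally at each iteration, and take a union bound. Together with Lemma 3.4, this shows that with probability at least $1-\delta$, every iteration with $r>0$ and $\rho\le r\le R/10$ satisfies

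$$\big(r(s^+)/r\big)^3\le\Lambda\max\{\rho/r,\ r/R\}. \tag{9}$$

Assume this event, and put $r_\epsilon=\epsilon^{1/4}r(0)$. We claim that a phase starting with $r\le\max\{R,r_\epsilon\}$ ends with $r\le\bar\rho:=\max\{\rho,r_\epsilon\}$.

Since $r$ never increases, we may suppose that initially $\bar\rho<r\le\bar R:=\min\{R,r(0)\}$. Put

$$a=\log(\bar R/r),\qquad b=\log(r/\bar\rho).$$

The sum $a+b$ is constant during the phase and is at most $\log(1/\epsilon)$. By Lemma 1.1(c), every iteration transfers at least $\frac14\log\frac{12}{11}$ from $b$ to $a$. When $\min\{a,b\}\ge2\log\Lambda$, it transfers at least $\frac16\min\{a,b\}$, by (9).

After $\mathcal O(\log\Lambda)$ iterations we have $a\ge2\log\Lambda$. From then on, as long as $b\ge2\log\Lambda$, each iteration multiplies $a$ by at least $\frac76$ if $a\le b$, and multiplies $b$ by at most $\frac56$ otherwise. This lasts for $\mathcal O(\log(2+\log(1/\epsilon)))$ iterations. A further $\mathcal O(\log\Lambda)$ iterations give $b\le0$. The total is

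$$\mathcal O\big(\log(n\log(1/\epsilon)/\delta)+\log L\big),$$

which is at most $L$ when $c$ is large enough. This proves the claim.

The first phase has $R=\infty$. The value of $\rho$ in each phase is the value of $R$ in the next, and the last phase has $\rho=0$. Hence the output satisfies $r\le r_\epsilon$, which is (2). ∎

**Corollary 3.1.** *For $n\ge40$ and $\epsilon=2^{-n}$, every deterministic second-order method needs at least $\lfloor n/40\rfloor$ evaluations on some member of $\mathcal Q_n$. On every member, Algorithm 1 succeeds with probability at least $1-1/n$ after $\mathcal O(\log^2n)$ evaluations.*

*Proof.* Combine Theorem 2.2 with Theorem 3.5 for $\delta=1/n$. ∎

## 4 Convexity Estimates and Hidden Subspaces

### 4.1 Proof of Lemma 1.1

By convexity and (3), for every real $t$,

$$0\le\|v\|_{s+td}^2\le\|v\|_s^2+t\,T_s[d,v,v]+3t^2\|d\|^2\|v\|^2 .$$

The right-hand side has nonpositive discriminant, which is the first claim of (a). Taking $t=1$ then gives the second.

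Put $a=\|d\|_s$ and $b=\|d\|^2$. The middle expression in (b) differs from $a^2/2+b^2/4$ by at most $ab/\sqrt3$. This is at most both $a^2/3+b^2/4$ and $a^2/2+b^2/6$, which proves (b).

For (c), the upper bound in (b) gives $0\le\Delta(s+d)\le\Delta(s)-D$. For $w=s^*-s$, the lower bound gives

$$-\Delta(s)\ge g_s^Tw+\tfrac1{12}\|w\|_s^2+\tfrac1{24}\|w\|^4\ge12M_2(s,w/12)\ge-12D .\qquad∎$$

### 4.2 Proof of Lemma 2.1

Fix $x$ and a direction $v$ with block components $V_k$. Put $h_k=X_k-\beta_kq_k$ and

$$E_k=\sum_{i<k}\|h_i\|^2+\sum_{i\ge k}\|X_i\|^2,\qquad\lambda^2=\sum_kE_k\|V_k\|^2,\qquad\nu^2=\sum_k\beta_k^2\|V_k\|^2,$$

with $\lambda,\nu\ge0$.

**The first three sums in (6).** Their second derivative along $v$ is

$$\sum_k(E_k+B_k)\|V_k\|^2+2\sum_k(X_k^TV_k)^2+4\sum_{i<k}(h_i^TV_i)(X_k^TV_k). \tag{10}$$

Write $X_k^TV_k=a_k+b_k$, where $a_k=h_k^TV_k$ and $b_k=\beta_kq_k^Tv$. The last two terms of (10) equal

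$$2\Big(\sum_ka_k\Big)^2+2\sum_kb_k^2+4\sum_{i\le k}a_ib_k .$$

We have $4|a_ib_k|\le\frac14\|h_i\|^2\|V_k\|^2+16\beta_k^2\|V_i\|^2$ and $\frac14\|h_k\|^2\le\frac12(\|X_k\|^2+\beta_k^2)$. Hence (10) is at least

$$\sum_k\big(\tfrac12E_k-16B_k\big)\|V_k\|^2\ge\tfrac12\lambda^2-17\nu^2 .$$

**The last sum in (6).** Put $v_k=q_k^Tv$ and $v_0=0$. The $k$th term has second derivative

$$64\beta_k^2\|V_k\|^2+2\beta_k(x_{k-1}-\beta_{k-1})\|V_k\|^2+4\beta_kv_{k-1}X_k^TV_k-4\gamma_kx_{k-1}v_{k-1}v_k-2\gamma_kx_kv_{k-1}^2 .$$

For $k=1$ only the first term is nonzero. For $k\ge2$ we have $|x_{k-1}-\beta_{k-1}|\le\sqrt{E_k}$ and $|x_{k-1}|,\|X_k\|\le\sqrt{E_{k-1}}$. Sum over $k$, and use Cauchy–Schwarz and $\gamma_k\le\beta_k/8$. The result is at least

$$64\nu^2-\big(2+4+\tfrac12+\tfrac1{128}\big)\lambda\nu .$$

**Conclusion.** Adding the two estimates gives

$$v^T\nabla^2f(x)v\ge\tfrac12\lambda^2+47\nu^2-7\lambda\nu\ge\tfrac18\lambda^2+14\nu^2. \tag{11}$$

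Thus $f$ is strongly convex. Since $E_k=\|x-\sum_{i<k}\beta_iq_i\|^2$, we have $\|x\|^2\le2E_k+2$, and (11) implies the stated Hessian bound.

At $x^*$ all $h_k$ vanish, and the $k$th block of the gradient is

$$\big(65\beta_k^3+B_k\beta_k-\gamma_k\beta_{k-1}^2+\beta_{k+1}^3-2\gamma_{k+1}\beta_k\beta_{k+1}\big)q_k ,$$

without the last two terms if $k=N$. This is zero by (5). Integrating (11) twice from $x^*$ gives the bound on $f(x)-f(x^*)$. Finally, $f(0)-f(x^*)\le-\nabla f(0)^Tx^*=\gamma_1\beta_1\le67\beta_1^4<10^{-4}$. ∎

### 4.3 Proof of Lemma 2.3

We use induction on $K$. The idea is to embed a smaller instance in a much larger space, so that the first adaptive request acts on it like one more random direction.

If $K=0$, let $m=1$, $C'=0$ and $\tau'=1$. These are the cubic and the last vector of the $N$-tail on $\mathbb R$. If $K\ge1$, let $(C',\tau')$, on $\mathbb R^m$, be given by the induction hypothesis with parameters $(K-1,J+1,\delta/2)$.

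Below, limits and $O_P$ bounds refer to $n\to\infty$ with everything else fixed. They hold uniformly over procedures.

**Step 1: Construction.** Work in $\mathbb R^{1+n}$, with first coordinate vector $q$. Let $A=[q,u,U]$, where $u$ and the $m$ columns of $U$ are independent $\mathcal N(0,(I-qq^T)/n)$ vectors. Let $Z$ be a standard Gaussian element of the symmetric third-order tensors, with the Frobenius inner product. Take $A$, $Z$ and $(C',\tau')$ independent.

A union bound over nets gives $\|Z\|\le\kappa_0\sqrt n$ with probability tending to one, for an absolute constant $\kappa_0$; see [14]. Put $\eta=\delta/(4\kappa_0)$. For $(a,t,y)\in\mathbb R\times\mathbb R\times\mathbb R^m$, define

$$S(a,t,y)=-\beta_{k+1}a\|y\|^2-\gamma_{k+1}a^2t+t\big(-\beta_{k+1}\|y\|^2+\beta_{k+2}y_1^2-\gamma_{k+2}ty_1\big)+C'(y),$$

$$C(x)=(\beta_{k+1}-\beta_k)(q^Tx)\big(\|x\|^2-(q^Tx)^2\big)+S(A^Tx)+\eta n^{-1/2}Z(x),\qquad\tau=U\tau'. \tag{12}$$

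Orthonormalizing the columns of $A$ gives $\hat A=[q,\hat u,\hat U]$, with $\|A-\hat A\|\to0$ in probability. Suppose that $(C',\tau')$ is within $\delta/2$ of a $(k+2)$-tail. Map that tail by $\hat U$, and prepend $W_k=\mathbb R^{1+n}$, $q_k=q$, $W_{k+1}=q^\perp$ and $q_{k+1}=\hat u$. The result is a $k$-tail. Its cubic is the sum of the first two terms of (12), with $A$ replaced by $\hat A$ and $C'$ by the cubic of the $(k+2)$-tail. This proves (a) for large $n$.

**Step 2: The initial information.** To prove (b), we may fix the seed of the procedure. Let $P$ project onto its random subspace $V$, and let

$$\Pi=I^{\otimes3}-(I-P)^{\otimes3}.$$

This is an orthogonal projector on symmetric tensors. Its kernel consists of those whose slices along $V$ vanish. The first term of (12) is known, so the initial slices are equivalent to

$$Y=\Pi Z+\mu,\qquad\mu=\eta^{-1}\sqrt n\;\Pi A^{\otimes3}S .$$

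Every term in the expansion of $\Pi$ contains a factor $P$. Since $\|PA\|=O_P(n^{-1/2})$ and $\|A\|=O_P(1)$, we have $\|\mu\|_F=O_P(1)$. Also, $\mu$ depends on $C'$ only through its slices along $F=U^TV$.

Let $\mathbb P$ be the law of $(C',\tau',V,A,Y)$. Let $\mathbb P_0$ be the law obtained by setting $Y=\Pi Z$ instead. Then

$$\mathcal L=\frac{d\mathbb P}{d\mathbb P_0}=\exp\big(\langle Y,\mu\rangle-\tfrac12\|\mu\|_F^2\big),\qquad\mathbb E_0[\mathcal L\mid C',\tau',V,A]=1 .$$

Under $\mathbb P$ and given $\mu$, $\log\mathcal L$ is Gaussian with mean $\frac12\|\mu\|_F^2$ and variance $\|\mu\|_F^2$. Since $\mathbb E_0[\mathcal L\mathbf 1_{\{\mathcal L>M\}}]=\mathbb P(\mathcal L>M)$, the variables $\mathcal L$ are uniformly integrable under $\mathbb P_0$.

If $K=0$, the output $x$ is a function of $(V,Y)$, which is independent of $U$ under $\mathbb P_0$. The event $|\tau^Tx|>\delta\|x\|$ thus has $\mathbb P_0$-probability tending to zero. By uniform integrability the same holds under $\mathbb P$, which proves the base case. From now on, let $K\ge1$.

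**Step 3: Resampling along the first request.** Choose a unit vector $z$, a function of $(V,Y)$ orthogonal to $q$ and $V$, such that the first request lies in $\operatorname{span}(q,V,z)$. Put

$$F^+=F+\operatorname{span}(U^Tz).$$

Under $\mathbb P_0$ and given $(V,Y)$, the matrix $\sqrt n\,U^T$ maps $z$ and an orthonormal basis of $(I-qq^T)V$ to $J+1$ independent standard Gaussian vectors. Hence, under $\mathbb P_0$, $F^+$ is a uniformly random subspace of dimension $\min\{J+1,m\}$, independent of $(C',\tau')$. We show that this is nearly true under $\mathbb P$.

Work under $\mathbb P_0$. Take an independent $\zeta\sim\mathcal N(0,I_m)$. Let $w$ be the projection of $\zeta-\sqrt n\,U^Tz$ onto $F^\perp$, and put

$$\bar w=(0,0,w),\qquad\Gamma=n^{-1/2}z\bar w^T,\qquad\tilde A=A+\Gamma .$$

This replaces the $F^\perp$-component of $\sqrt n\,U^Tz$ by a fresh Gaussian and leaves $F$ unchanged. So $(C',\tau',V,\tilde A,Y)$ also has law $\mathbb P_0$. Given $F$, it is independent of the discarded component, and hence of $F^+$. Define $\tilde\mu$ and $\tilde{\mathcal L}$ using $\tilde A$ in place of $A$. Then

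$$\mathbb E_0[\tilde{\mathcal L}\mid C',\tau',F,F^+]=\mathbb E_0[\mathcal L\mid C',\tau',F]=1. \tag{13}$$

**Step 4: Resampling barely changes the likelihood.** Since $P\Gamma=0$,

$$\tilde\mu-\mu=\eta^{-1}\sqrt n\,\big[(A+\Gamma)^{\otimes3}-(A+\Gamma-PA)^{\otimes3}-A^{\otimes3}+(A-PA)^{\otimes3}\big]S .$$

Expand in the factors $A$, $PA$ and $\Gamma$. Every surviving term contains both $PA$ and $\Gamma$, each of norm $O_P(n^{-1/2})$. Hence $\|\tilde\mu-\mu\|_F=O_P(n^{-1/2})$.

Next consider $\langle Y,\tilde\mu-\mu\rangle=\langle Z,\tilde\mu-\mu\rangle$. The terms whose three factors are all $PA$ or $\Gamma$ contribute $O_P(\sqrt n\,\|Z\|\,n^{-3/2})=O_P(n^{-1/2})$. The other terms sum to

$$6\eta^{-1}\sum_{i,j=1}^{m+2}S[e_i,\bar w,e_j]\;Z[PAe_i,z,Ae_j]. \tag{14}$$

- For $j>1$, the Gaussian column $Ae_j$ is independent of $(Z,V,z)$. For each vector $v$ of an orthonormal basis of $V$, the variable $Z[v,z,Ae_j]$ is conditionally centred, with variance at most $\|Z\|^2/n=O_P(1)$. These terms of (14) are therefore $O_P(n^{-1/2})$.
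- For $j=1$, the only term of $S$ involving both $a$ and $y$ is a multiple of $a\|y\|^2$. So $S[\,\cdot\,,\bar w,e_1]$ is a multiple of $\bar w$, and the sum over $i$ is a multiple of $Z[PUw,z,q]$. This is zero, because $w\perp U^TV$ gives $PUw=0$.

Thus $\log\tilde{\mathcal L}-\log\mathcal L\to0$ in probability. The two likelihoods have the same law and are uniformly integrable, so $\mathbb E_0|\tilde{\mathcal L}-\mathcal L|\to0$. By (13),

$$\mathbb E_0\big|\,\mathbb E_0[\mathcal L\mid C',\tau',F^+]-1\,\big|\to0 .$$

In other words, the laws of $(C',\tau',F^+)$ under $\mathbb P$ and $\mathbb P_0$ differ by $o(1)$ in total variation.

**Step 5: Simulation.** Under $\mathbb P$, the conditional law of $(V,A,Y)$ given $(C',\tau',F^+)$ is its $\mathbb P_0$-conditional law given $F^+$, reweighted by $\mathcal L$. This law depends on $(C',\tau')$ only through the slices of $C'$ along $F^+$, because $F\subseteq F^+$.

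We can therefore build a $(J+1,K-1)$-procedure for $C'$. It takes its initial subspace as $F^+$ and samples $(V,A,Y)$ from this conditional law. It recovers $\Pi Z=Y-\mu$, samples the independent remainder of $Z$, and runs the original procedure.

By (12), a slice of $C$ along $v$ requires only the slice of $C'$ along $U^Tv$. For the first request, $U^Tv\in F^+$, so that slice is already known. The other requests cost $K-1$ slices. When the original procedure outputs $x$, the new one outputs $U^Tx$.

If $\|U\|\le2$ and $|\tau^Tx|>\delta\|x\|$, then $|\tau'^TU^Tx|>\frac\delta2\|U^Tx\|$. The bound $\|U\|\le2$ holds with probability tending to one. By Step 4 and the induction hypothesis, the event $|\tau^Tx|>\delta\|x\|$ has probability at most $\delta/2+o(1)$. This proves (b) for large $n$. ∎

## 5 Conclusions and Future Work

For convex quartically-regularised cubic polynomials, the linear rate of Nesterov's method and of QQR is optimal up to a constant among dimension-free guarantees for second-order methods. For deterministic methods it is already optimal in dimension $\mathcal O(\log(1/\epsilon))$. In that same dimension, a randomized method needs only $\mathcal O((\log\log(1/\epsilon))^2)$ evaluations for a fixed success probability.

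The exact dependence of the randomized complexity on $n$ remains open. Theorem 2.4 shows that some dependence in Theorem 3.5 is necessary, but its proof gives no useful bound on the dimension. All our results assume exact evaluations and arithmetic, and we have not tested Algorithm 1 numerically. Its behaviour in finite precision, and its use near degenerate local minimizers of a nonconvex $m_3$, are left for future work.

## References

[1] Y. Arjevani, O. Shamir and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Math. Program.* 178, 2019.

[2] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos and Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.* 163, 2017.

[3] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.

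[4] C. Cartis, N. I. M. Gould and Ph. L. Toint. *Evaluation Complexity of Algorithms for Nonconvex Optimization.* SIAM, 2022.

[5] C. Cartis and W. Zhu. Second-order methods for quartically-regularised cubic polynomials, with applications to high-order tensor methods. arXiv:2308.15336, 2023; revised 2024.

[6] Y. Dorn. Optimal oracle complexity of superfast convex methods. arXiv:2612.25554, 2026.

[7] H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.* 37, 1962.

[8] A. Garg, R. Kothari, P. Netrapalli and S. Sherif. Near-optimal lower bounds for convex optimization for all orders of smoothness. *NeurIPS*, 2021.

[9] T. Kato. *Perturbation Theory for Linear Operators.* Springer, 2nd edition, 1976.

[10] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[11] Yu. Nesterov. Implementable tensor methods in unconstrained convex optimization. *Math. Program.* 186, 2021.

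[12] Yu. Nesterov. Superfast second-order methods for unconstrained convex optimization. *J. Optim. Theory Appl.* 191, 2021.

[13] Yu. Nesterov. Quartic regularity. Preprint, 2022.

[14] R. Tomioka and T. Suzuki. Spectral norm of random tensors. arXiv:1407.1870, 2014.

[15] F. Wegner. Bounds on the density of states in disordered systems. *Z. Phys. B* 44, 1981.
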